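# How Adaptive Must Adaptive Shifts Be? Optimal Rates for Shifted Subspace Iteration and Approximation in Tucker Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for the Tucker decomposition compute each factor matrix by subspace iteration, and adaptive shifts have been proposed to accelerate them. This paper determines how much acceleration a given amount of adaptivity can provide. Suppose that $q$ shifted steps are grouped into $K$ cycles and that the iterates are inspected only between cycles. For every fixed $K$ and large dimension $n$, the smallest achievable worst-case per-vector error has order $(\log n/q)^{2-2^{1-K}}$. A Chebyshev rule that needs no spectral information attains this rate, and the lower bound holds for every shift rule. Consequently, $(1+o(1))\log_2\log_2q$ cycles are necessary and sufficient for the rate of block Krylov methods. Likewise, $\Theta(\log\log q)$ inner products are necessary and sufficient for the rate of the Lanczos method. The midpoint rule in current use cannot improve on the order $\log n/q$. For the truncated and sequentially truncated higher-order SVD, our rule approaches the deterministic error bound at the rate $q^{-2}\log^2q$, regardless of mode sizes and singular value gaps.

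## 1. Introduction

A Tucker decomposition represents a tensor $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$ by a small core and $d$ factor matrices. It is a standard tool for compressing multiway data [8]. When the ranks are prescribed, the common direct algorithms are the truncated higher-order singular value decomposition (T-HOSVD) [5] and its sequentially truncated version (ST-HOSVD) [18]. Both require the dominant left singular subspaces of $d$ matrices.

Randomized variants obtain these subspaces by subspace iteration from a Gaussian block [7, 11]. Without a singular value gap, $q$ steps leave a relative error of order $\log n/q$ in the leading squared singular values. The Lanczos and block Krylov methods reduce this to $(\log n/q)^2$ [9, 13, 17]. They compute inner products at every step and usually store all iterates. Lower bounds on the number of matrix–vector products match the exponent 2 [3, 16, 20], but they treat inner products as free.

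Shifts offer a way to accelerate while keeping a single block. Feng et al. [6] shift by half of a running estimate of the smallest eigenvalue captured by the block. Che, Wei, Wu and Yan [4] bring this *midpoint rule* to T-HOSVD and ST-HOSVD. Much earlier, Rutishauser [15] combined subspace iteration with Chebyshev polynomials on an interval estimated from Ritz values, an idea that also underlies [21]. Momentum gives a related acceleration, with a parameter that is either supplied [19] or estimated [2]. To our knowledge, these works do not determine which gap-free rate adaptive shifts can reach, or how often they must be adapted.

**Our works.** We answer both questions. A *cycle* is a group of steps whose shifts are chosen together, using the iterates at the ends of earlier cycles. For fixed block size and large $n$, the results are as follows.

| Shifts | Best worst-case error after $q$ steps |
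|---|---|
| Midpoint rule, updated at every step | at least of order $\log n/q$ |
| Arbitrary, one cycle | $\log n/q$ |
| Arbitrary, two cycles | $(\log n/q)^{3/2}$ |
| Arbitrary, $K$ cycles | $(\log n/q)^{2-2^{1-K}}$ |
| About $\log_2\log_2q$ cycles | the Krylov rate $(\log n/q)^2$ |

The algorithm that attains these rates is a version of Rutishauser's method in which the degree doubles from cycle to cycle. What is new is its global gap-free analysis and the proof that no rule has a better exponent. The lower bound covers every polynomial method that uses few inner products, including methods with momentum or restarts.

Three ideas in the proofs come from elsewhere. The splitting of the Gaussian block follows [7]. Hiding one eigenvalue above eigenvalues of high multiplicity follows [3]. Removing one round of adaptivity at a time is the round elimination method of [10]. The exponents $2-2^{1-K}$ also occur in batched bandit problems [14].

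### 1.1. Organization

Section 2 gives the notation and the problem. Section 3 presents the algorithms and their costs. Section 4 states and proves the upper and lower bounds. Section 5 concludes.

## 2. Preliminary

The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Frobenius, spectral and nuclear norms. Logarithms without a base are natural, and arithmetic is exact.

Throughout, $B\in\mathbb R^{n\times n'}$, the eigenvalues of $M=BB^\top$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau_r(B)=\sum_{i>r}\lambda_i$. The matrix $\Omega\in\mathbb R^{n'\times l}$ is standard Gaussian.

Let $Q={\rm orth}(Y)$ be an orthonormal basis for the range of $Y$. The *Ritz values* $\theta_1\ge\theta_2\ge\cdots$ are the eigenvalues of $Q^\top MQ$, and the *Ritz vectors* are its eigenvectors multiplied by $Q$. The Courant–Fischer theorem gives

$$\theta_i=\max_{\substack{\mathcal V\subset{\rm range}(Y)\\ \dim\mathcal V=i}}\ \min_{0\ne v\in\mathcal V}\frac{v^\top Mv}{v^\top v}\le\lambda_i.\tag{2.1}$$

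The *per-vector error* (PVE) of an orthonormal matrix $U=[u_1,\dots,u_r]$ is $\max_{i\le r}|\lambda_i-u_i^\top Mu_i|/\lambda_{r+1}$. It was introduced in [13] and is used for accuracy control in [4, 6]. We also have

$$\|B-UU^\top B\|^2=\tau_r(B)+\sum_{i\le r}(\lambda_i-u_i^\top Mu_i).\tag{2.2}$$

### 2.1. Overview of Tucker decomposition

Orthonormal factors $U_k\in\mathbb R^{n_k\times r_k}$ define the approximation
$$\widehat{\mathcal A}=\mathcal A\times_1U_1U_1^\top\cdots\times_dU_dU_d^\top .$$
Each $U_k$ is computed from a matrix $B_k$. In T-HOSVD, $B_k$ is the mode-$k$ unfolding $A_{(k)}$. In ST-HOSVD, it is the mode-$k$ unfolding of $\mathcal A\times_1U_1^\top\cdots\times_{k-1}U_{k-1}^\top$. In both cases,

$$\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_{k=1}^d\|B_k-U_kU_k^\top B_k\|^2,\qquad \tau_{r_k}(B_k)\le\tau_{r_k}(A_{(k)}).\tag{2.3}$$

The first inequality is proved in [18]. The second holds because $B_k$ is $A_{(k)}$ times a matrix with orthonormal columns. Exact SVDs therefore give the deterministic bound $\sum_k\tau_{r_k}(A_{(k)})$.

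### 2.2. The problem

A shifted step replaces a block $Y$ by $(M-\alpha I)Y$. Orthonormalization does not change the range, so every iterate is described by a polynomial.

**Definition 2.1.** A *$K$-cycle method of degree $q$* starts from $Y_0=B\Omega$. For $j=1,\dots,K$, it chooses a real polynomial $p_j$ of degree at most $q$ and forms $Y_j=p_j(M)B\Omega$. The polynomial $p_1$ is chosen in advance. For $j\ge2$, the choice of $p_j$ may depend on all inner products among the columns of
$$Y_0,\ MY_0,\ \dots,\ Y_{j-1},\ MY_{j-1}.$$
The choices may be randomized. The output vectors lie in the span of the columns of $Y_0,\dots,Y_K$.

The permitted information includes the Ritz values, the residual norms and the singular values of $(M-\alpha I)Q$ at the end of each cycle. Every such inner product is an entry of a matrix

$$\Gamma(f)=\Omega^\top f(B^\top B)\,\Omega\tag{2.4}$$

for a polynomial $f$ of degree at most $2q+3$.

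**Problem 1.** Given $K$ and $q$, find the smallest worst-case PVE of a $K$-cycle method of degree $q$, and a shift rule that attains it.

## 3. The proposed algorithms

### 3.1. Shifted iteration with doubling cycles

**Algorithm 1** (adaptive Chebyshev shifts).

*Input:* $B$, a rank $r$, a block size $l\ge r$, and positive integers $K$ and $m$.

1. Draw $\Omega$. Set $Y=B\Omega$ and $b_1=0$.
2. For $j=1,\dots,K$, put $m_j=2^{j-1}m$ and do the following.
   - For $t=1,\dots,m_j$, update
   $$Y\leftarrow B(B^\top Y)-b_j\cos^2\!\Big(\frac{(2t-1)\pi}{4m_j}\Big)Y.$$
   - Set $Y\leftarrow{\rm orth}(Y)$, compute its Ritz values $\theta_i^{(j)}$, and put $b_{j+1}=\theta_l^{(j)}$.
3. Return the matrix $U$ of the $r$ leading Ritz vectors.

The total number of steps is $q=(2^K-1)m$. If ${\rm rank}(B)<l$, the first cycle almost surely recovers the range of $B$. We then stop and return exact singular vectors, completed arbitrarily if there are fewer than $r$.

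**Algorithm 2** (Tucker approximation). Run T-HOSVD or ST-HOSVD, computing each $U_k$ by Algorithm 1 applied to $B_k$. Use rank $r_k$, block size $l_k=r_k+s_k$ with $s_k\ge1$, and an independent Gaussian matrix for each mode.

Three points explain the design.

(a) Cycle $j$ applies the polynomial

$$\psi_j(x)=\prod_{t=1}^{m_j}\Big(x-b_j\cos^2\frac{(2t-1)\pi}{4m_j}\Big),\tag{3.1}$$

which is the monic Chebyshev polynomial for $[0,b_j]$. In degree one its zero is the midpoint $b_j/2$.

(b) The inequality $b_j\le\lambda_l$ always holds, and no cycle decreases any Ritz value. No prior estimate of the spectrum is needed.

(c) If $b_j$ approximates $\lambda_l$ with relative error $u$, the next error is at most about $\sqrt u\,\log n/m_j$. Iterating this map produces the exponents $1,\frac32,\frac74,\dots$.

### 3.2. Computational complexity

Algorithm 1 performs $2q+K+1$ products of $B$ or $B^\top$ with $l$ columns. Its remaining work is $O(qnl+K(n+n')l^2)$, and its storage is $O((n+n')l)$. For equal $q$, Algorithm 2 therefore has the same order of cost as the algorithms of [4].

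### 3.3. Choosing the parameters

Corollary 4.3 below supports two choices. With $m=1$, the iteration has the Krylov rate at the end of every sufficiently late cycle, so $q$ need not be fixed in advance.

If a small PVE tolerance $\varepsilon$ and a failure probability $\delta$ are given, it suffices to take
$$q=O\big(\varepsilon^{-1/2}\log(n/(\varepsilon\delta))\big),\qquad K=\log_2\log_2(1/\varepsilon)+O(1).$$
The part of the cost that is quadratic in the block size then grows like $\log\log(1/\varepsilon)$. Up to logarithms, the corresponding factor is $\varepsilon^{-1}$ for block Krylov iteration [13] and $\varepsilon^{-1/2}$ for LazySVD [1].

## 4. Theoretical analysis

Put
$$\beta_K=2-2^{1-K}.$$
We begin with the error bound for Algorithm 1.

**Theorem 4.1** (proof in Section 4.2). *Let ${\rm rank}(B)\ge l$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all $K$ and $m$. Put $q=(2^K-1)m$ and $\Lambda=5\log(2nq/\delta)$. If $q>16\Lambda$, then*

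$$0\le\lambda_i-\theta_i^{(K)}\le16\Big(\frac\Lambda q\Big)^{\beta_K}\lambda_l,\qquad i=1,\dots,l.$$

The next theorem shows that the exponent cannot be improved.

**Theorem 4.2** (proof in Section 4.3). *Let $n\ge\max\{6q,l,8K\}^{9\cdot2^K}$ and $q\ge\log n$, and put*

$$\varepsilon_K=\frac14\Big(\frac{\log n}{10^5K^32^Kq}\Big)^{\beta_K}.$$

*(a) For every $K$-cycle method of degree $q$ and block size $l$, there is a diagonal $B\in\mathbb R^{n\times n}$ with $1\le\lambda_1\le2$ and the following property. With probability at least $1/4$, every unit vector $u$ in the span of $Y_0,\dots,Y_K$ satisfies $\lambda_1-u^\top Mu\ge\varepsilon_K\lambda_1$.*

*(b) Let $l=1$. Suppose that $\widehat\lambda$ is computed from at most $K$ adaptively chosen inner products $\Gamma(f)$ with $\deg f\le2q+3$. Then there is such a matrix $B$ for which $|\widehat\lambda-\lambda_1|\ge\varepsilon_K\lambda_1$ with probability at least $1/4$.*

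For $r<l$ we have $\lambda_l\le\lambda_{r+1}\le\lambda_1$, so both theorems bound the PVE. Also, any budget of at least $2^K-1$ steps is within a factor two of a smaller or equal number of the form $(2^K-1)m$.

The two theorems therefore solve Problem 1. For fixed $K$ and $l$, and for $C\log n\le q\le n^{c_K}$ with suitable positive constants $C$ and $c_K$, the best PVE that can be guaranteed with probability $4/5$ is

$$\Theta_K\Big(\big(\log n/q\big)^{2-2^{1-K}}\Big).$$

**Corollary 4.3.**

*(a) If $2^{K-1}\ge\log_2(q/\Lambda)$, the bound in Theorem 4.1 is at most $32(\Lambda/q)^2\lambda_l$. This condition holds if $K\ge\log_2\log_2q+1$, and it always holds if $m=1$.*

*(b) Fix $l$ and $0<\eta<1$. Let $n=\lfloor e^{\sqrt q}\rfloor$ and $K\le(1-\eta)\log_2\log_2q$. Then Theorem 4.2 applies for all large $q$, and $\varepsilon_K/(\log n/q)^2\to\infty$ as $q\to\infty$.*

*Proof.* In (a), $(q/\Lambda)^{2^{1-K}}\le2$. In (b), $2^K\le(\log_2q)^{1-\eta}$, so the hypotheses of Theorem 4.2 hold for large $q$. Since $q/\log n\ge\sqrt q$, the ratio is at least
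$$\tfrac14(10^5K^32^K)^{-2}q^{2^{-K}}\ge\tfrac14(10^5K^32^K)^{-2}\,2^{(\log_2q)^\eta}.$$
The last factor grows faster than every power of $\log q$. ∎

Thus the Krylov rate requires $(1+o(1))\log_2\log_2q$ cycles, and this number suffices. For $l=1$, Algorithm 1 uses two inner products per cycle. The least number of inner products that gives the Lanczos rate therefore lies between $(1-o(1))\log_2\log_2q$ and $(2+o(1))\log_2\log_2q$. The Lanczos method itself uses about $2q$.

For the Tucker error, the mode sizes disappear from the bound.

**Theorem 4.4** (proof in Section 4.4). *Let $0<\delta<1$, put $\Lambda_k=5\log(2dl_kq/\delta)$, and suppose that $q>16\max_k\Lambda_k$. With probability at least $1-\delta$, the output of either version of Algorithm 2 satisfies*

$$\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_{k=1}^d\Big[1+16\,\frac{r_k}{s_k}\Big(\frac{\Lambda_k}q\Big)^{\beta_K}\Big]\tau_{r_k}(A_{(k)}).$$

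*If $K\ge\log_2\log_2q+1$, the bracket is at most $1+32(r_k/s_k)(\Lambda_k/q)^2$.*

The midpoint rule always produces shifts in $[0,\lambda_l/2]$; see [6, Section 3.1]. This restriction rules out the faster rates, even for a single unfolding.

**Theorem 4.5** (proof in Section 4.5). *Let $r<l$, $n\ge6l$ and $q\ge1$. There is a matrix $B\in\mathbb R^{n\times n}$ with the following property. Apply $q$ shifted steps to $B\Omega$, with shifts in $[0,\lambda_l/2]$ that may depend arbitrarily on $B$ and $\Omega$. Then every choice of orthonormal vectors $u_1,\dots,u_r$ in the final subspace satisfies*

$$\mathbb E\,\frac1r\sum_{i\le r}(\lambda_i-u_i^\top Mu_i)\ge\frac{\log(n/(3l))}{8q+2}\,\lambda_{r+1}.$$

*For $n=6l$, it also satisfies $\mathbb E\|B-UU^\top B\|^2\ge\big(1+\frac r{90lq}\big)\tau_r(B)$.*

**Remark 4.6.** Theorem 4.2 concerns methods that use few inner products. It does not bound the number of batches when each batch may be large: one batch of order $q$ values $\Gamma(f)$ already determines the Lanczos estimate. Proposition 4.12 makes the dependence on the batch size explicit. We also do not claim that the exponent in Theorem 4.4 is optimal for the Frobenius error.

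### 4.1. Basic lemmas

Let $C_m$ be the Chebyshev polynomial of the first kind. For $x\ge b>0$,

$$C_m(2x/b-1)=\cosh(2m\,h(x)),\qquad h(x)={\rm arcsinh}\sqrt{x/b-1}.\tag{4.1}$$

**Lemma 4.7.** *Let $\psi$ be the polynomial (3.1) with degree $m$ and endpoint $b\ge0$.*

*(a) If $0\le x\le y$ and $y\ge b$, then $|\psi(x)|\le\psi(y)$.*

*(b) If $x\ge b$ and $u>0$, then*
$$\frac{\psi(x)^2}{\psi(x+u)^2}\le4\exp\Big(-\frac{2mu}{\sqrt{(x+u)(x+u-b)}}\Big).$$

*Proof.* For $b>0$, $\psi$ is a positive multiple of $C_m(2x/b-1)$, which gives (a). By (4.1), the ratio in (b) is at most $4\exp(-4m[h(x+u)-h(x)])$. The derivative $h'(x)=1/(2\sqrt{x(x-b)})$ is decreasing, so $h(x+u)-h(x)\ge u\,h'(x+u)$. This proves (b).

For $b=0$ we have $\psi(x)=x^m$. Then (a) is clear, and (b) follows from $x/(x+u)\le e^{-u/(x+u)}$. ∎

The other three lemmas serve the lower bound.

**Lemma 4.8.** *Let $f$ be a real polynomial of degree less than $T$, and let $a\ge1$ and $\Delta>0$. Then*
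$$\max_{[0,a]}f^2\le\frac{T^2}a\int_0^af^2,\qquad\int_0^{a+\Delta}f^2\le e^{5T\sqrt\Delta}\int_0^af^2.$$

*Proof.* The square of the $i$-th orthonormal Legendre polynomial on $[0,a]$ is at most $(2i+1)/a$ on that interval. The first inequality follows from the Cauchy–Schwarz inequality and $\sum_{i<T}(2i+1)=T^2$.

The extremal property of Chebyshev polynomials states that $|f(y)|\le C_{T-1}(2y/a-1)\max_{[0,a]}|f|$ for $y\ge a$. Put $z=T\sqrt\Delta$. By (4.1), the Chebyshev factor is at most $e^{2z}$ on $[a,a+\Delta]$. Hence
$$\int_0^{a+\Delta}f^2\le(1+z^2e^{4z})\int_0^af^2.$$
Finally, $1+z^2e^{4z}\le(1+z^2)e^{4z}\le e^{5z}$. ∎

A space of polynomials of small dimension cannot grow quickly at many different places.

**Lemma 4.9.** *Let $\mathcal F$ be a space of real polynomials of degree less than $T$, with $\dim\mathcal F\le D$. Let $a\ge1$ and $R>1$, and partition $[a,a+\Delta]$ into subintervals. Call a subinterval $[a',a'']$ good if*
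$$\int_0^{a''}f^2\le R\int_0^{a'}f^2\quad\text{for all }f\in\mathcal F.$$
*Then at most $5DT\sqrt\Delta/\log R$ subintervals fail to be good.*

*Proof.* Let $G(t)$ be the Gram matrix in $L^2[0,t]$ of a fixed basis of $\mathcal F$. It is positive definite and increases with $t$ in the semidefinite order. By Lemma 4.8, $\log\det G$ increases by at most $5DT\sqrt\Delta$ over $[a,a+\Delta]$.

All eigenvalues of $G(a')^{-1}G(a'')$ are at least 1. If $[a',a'']$ is not good, one of them exceeds $R$. Each such subinterval therefore contributes more than $\log R$ to the increase. ∎

Let $\mathcal W_l(N)$ denote the Wishart law, that is, the law of $X^\top X$ for a standard Gaussian $X\in\mathbb R^{N\times l}$. We use three standard facts [12, Chapter 3], valid for $N\ge l+2$:

- The density is proportional to $(\det W)^{(N-l-1)/2}e^{-{\rm tr}W/2}$ on the positive definite matrices.
- For a unit vector $v$, the variable $1/(v^\top W^{-1}v)$ has the law $\chi^2_{N-l+1}$.
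- $\mathbb EW^{-1}=I/(N-l-1)$.

**Lemma 4.10.** *Let $W\sim\mathcal W_l(N)$ with $N\ge2l+6$, and let $E$ be a fixed symmetric matrix. The total variation distance between the laws of $W$ and $W-E$ is at most $\|E\|_*/(2\sqrt N)$.*

*Proof.* The density $g$, extended by zero, is continuously differentiable on the symmetric matrices. Integrating along the translation bounds the distance by
$$\tfrac12\|\partial_Eg\|_{L^1}=\tfrac14\,\mathbb E\,\big|{\rm tr}\big[((N-l-1)W^{-1}-I)E\big]\big|.$$
For each unit eigenvector $v$ of $E$, the variable $(N-l-1)v^\top W^{-1}v-1$ has mean zero and variance $2/(N-l-3)\le4/N$. Expand $E$ in its eigenvectors and apply the Cauchy–Schwarz inequality to each term. ∎

### 4.2. Proof of Theorem 4.1

Let $\Sigma$ and $V$ contain the nonzero singular values and the corresponding right singular vectors of $B$. Write $\Sigma={\rm diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1$ of order $l$. Split the standard Gaussian matrix $V^\top\Omega$ into its first $l$ rows $\Omega_1$ and the remaining rows $\Omega_2$. Almost surely $\Omega_1$ is invertible. Put
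$$Z=\|\Sigma_2\Omega_2\Omega_1^{-1}\|_2^2 .$$

The following estimate is deterministic, so the dependence of the shifts on $\Omega$ causes no difficulty.

**Proposition 4.11.** *Let $\mu\ge\lambda_l>0$ and $\Lambda\ge1$ satisfy $4Zq^2/\mu\le e^\Lambda$. If $q>16\Lambda$, then*
$$\max_{i\le l}\big(\lambda_i-\theta_i^{(K)}\big)\le16(\Lambda/q)^{\beta_K}\mu.$$

*Proof.* Scale $B$ so that $\mu=1$. After cycle $j$, the current subspace is the range of $Y_j=\varphi_j(M)B\Omega$, where $\varphi_j=\psi_1\cdots\psi_j$.

Inductively, $b_j\le\lambda_l$ by (2.1), so every shift is smaller than $\lambda_l$. Hence $\varphi_j$ is positive and increasing on $[\lambda_l,\infty)$. The block $\varphi_j(\Sigma_1^2)\Sigma_1\Omega_1$ is then invertible, and $Y_j$ has rank $l$.

*Step 1: the Ritz values do not decrease.* Let $j\ge2$ and $c=\theta_i^{(j-1)}$, so that $c\ge b_j$. By (2.1), there is an $i$-dimensional subspace $\mathcal V$ of the range of $Y_{j-1}$ on which $v^\top(M-cI)v\ge0$. Lemma 4.7(a) gives
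$$(x-c)\psi_j(x)^2\ge(x-c)\psi_j(c)^2\qquad(x\ge0).$$
The form $M-cI$ is therefore nonnegative on $\psi_j(M)\mathcal V$. This subspace has dimension $i$ because $Y_j$ has rank $l$. Thus $\theta_i^{(j)}\ge\theta_i^{(j-1)}$.

*Step 2: the error after one cycle.* Fix $i\le l$. Put $\theta=\theta_i^{(j)}$ and $x_0=\min\{\theta,\lambda_l\}$. By Step 1, $x_0\ge b_j$. We claim that

$$\lambda_i-\theta\le Z\,\frac{\psi_j(x_0)^2}{\psi_j(\lambda_i)^2}.\tag{4.2}$$

By (2.1), the span of the first $i$ columns of $Y_j\Omega_1^{-1}$ contains a nonzero vector $v$ with $v^\top(M-\theta I)v\le0$. Write $v=Y_j\Omega_1^{-1}y$, where $y$ is a unit vector supported on the first $i$ coordinates. In the basis of left singular vectors,
$$v=\begin{pmatrix}\varphi_j(\Sigma_1^2)\Sigma_1y\\ \varphi_j(\Sigma_2^2)z\end{pmatrix},\qquad z=\Sigma_2\Omega_2\Omega_1^{-1}y,\qquad\|z\|^2\le Z.$$

The upper block contributes at least $(\lambda_i-\theta)\lambda_i\varphi_j(\lambda_i)^2$ to the quadratic form. In the lower block, only eigenvalues in $[0,x_0]$ contribute negatively. Hence
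$$(\lambda_i-\theta)\lambda_i\varphi_j(\lambda_i)^2\le\theta Z\max_{0\le x\le x_0}\varphi_j(x)^2.$$
For such $x$, Lemma 4.7(a) gives $|\psi_j(x)|\le\psi_j(x_0)$, and $|\psi_t(x)|\le\psi_t(\lambda_i)$ for $t<j$. Since $\theta\le\lambda_i$, this proves (4.2).

*Step 3: the recursion.* Put $u_0=1$ and
$$u_j=\min\Big\{1,\ \max_{i\le l}\big(\lambda_i-\theta_i^{(j)}\big)\Big\}.$$
This sequence is nonincreasing, and $\lambda_l-b_j\le u_{j-1}$ for every $j\ge1$. If $u_K\le q^{-2}$, the proposition follows at once. We may therefore assume that every $u_j$ exceeds $q^{-2}$.

Apply (4.2) to an index $i$ attaining the maximum in $u_j$. Then
$$\lambda_i\ge x_0+u_j,\qquad x_0+u_j\le2,\qquad x_0+u_j-b_j\le2u_{j-1}.$$
Lemma 4.7 gives
$$q^{-2}<u_j\le4Z\exp\big(-m_ju_j/\sqrt{u_{j-1}}\big).$$
Taking logarithms, we obtain

$$u_j\le\frac\Lambda{m_j}\sqrt{u_{j-1}}.\tag{4.3}$$

Since $m_{K-t}\ge2^{-t-1}q$ and $\sum_{t\ge0}(t+1)2^{-t}=4$, iterating (4.3) yields
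$$u_K\le\prod_{t=0}^{K-1}\Big(\frac{2^{t+1}\Lambda}q\Big)^{2^{-t}}\le16\Big(\frac\Lambda q\Big)^{\beta_K}.$$
The right side is less than 1, because $q>16\Lambda$ and $\beta_K\ge1$. Hence $u_K$ equals the maximal error. ∎

It remains to bound $Z$. By Markov's inequality, $\|\Sigma_2\Omega_2\|^2\le2l\tau_l(B)/\delta$ with probability at least $1-\delta/2$.

The norm of the $i$-th row of $\Omega_1^{-1}$ is the reciprocal of the distance from the $i$-th column of $\Omega_1$ to the span of the other columns. This distance is distributed as the absolute value of a standard normal variable. All $l$ distances exceed $\delta/(2l)$ with probability at least $1-\delta/2$, and then $\|\Omega_1^{-1}\|^2\le4l^3/\delta^2$. Consequently,

$$\mathbb P\big\{Z\le8l^4\tau_l(B)/\delta^3\big\}\ge1-\delta.\tag{4.4}$$

This event does not depend on $K$ or $m$. On it, $\tau_l(B)\le n\lambda_l$ and $l\le n$ give $4Zq^2/\lambda_l\le(2nq/\delta)^5$. Proposition 4.11 with $\mu=\lambda_l$ proves Theorem 4.1. ∎

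### 4.3. Proof of Theorem 4.2

We prove a more general statement. A *$(K,D,T)$-estimator* works in stages $j=1,\dots,K$. At stage $j$ it chooses a linear space $\mathcal F_j$ of real polynomials of degree less than $T$, and it receives $\Gamma(f)$ for every $f\in\mathcal F_j$. The spaces must satisfy
$$\mathcal F_1\subset\dots\subset\mathcal F_K,\qquad\dim\mathcal F_K\le D.$$
After the last stage it outputs a number $\widehat\lambda$. Each choice may depend measurably on earlier answers and on independent random numbers. We extend its rules arbitrarily to answers that cannot occur.

**Proposition 4.12.** *Suppose that*
$$n\ge\max\{T,l,8K\}^{9\cdot2^K},\qquad0<\rho\le\min\Big\{1,\frac{\log n}{1440K2^KDT}\Big\}.$$
*For every $(K,D,T)$-estimator there is a diagonal $B\in\mathbb R^{n\times n}$ with $1\le\lambda_1\le2$ such that*
$$\mathbb P\big\{|\widehat\lambda-\lambda_1|\ge\rho^{\beta_K}/2\big\}\ge1/4.$$

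*Proof.* We build a random spectrum with $K+1$ levels of rapidly decreasing multiplicity. At stage $j$, the random fluctuations of level $j$ will conceal all later levels.

*Step 1: the spectrum.* Put $R=\lfloor n^{1/(9\cdot2^K)}\rfloor$. Then
$$R\ge\max\{T,l,8K\},\qquad\log R\ge\frac{\log n}{18\cdot2^K}.$$
Set $a_0=1$ and $\Delta_0=1$. For $j=1,\dots,K$, let
$$J_j=\Big\lceil\frac{\sqrt{\Delta_{j-1}}}{2\rho}\Big\rceil,\qquad\Delta_j=\frac{\Delta_{j-1}}{J_j}.$$
Divide $[a_{j-1},a_{j-1}+\Delta_{j-1}]$ into $J_j$ equal subintervals. Choose one uniformly at random and call it $[a_j,a_j+\Delta_j]$.

If $\Delta_{j-1}\ge\rho^2$, then $J_j\le\sqrt{\Delta_{j-1}}/\rho$, and so $\Delta_j\ge\rho\sqrt{\Delta_{j-1}}$. Since $\beta_0=0$ and $\beta_j=1+\beta_{j-1}/2$, induction gives

$$\Delta_K\ge\rho^{\beta_K}.\tag{4.5}$$

Level $K+1$ is a single eigenvalue $\lambda_*$, equal to $a_K$ or $a_K+\Delta_K$ with equal probability. For $j\le K$, level $j$ consists of the $T$ Gauss–Legendre nodes of $[0,a_j]$, each with multiplicity $N_j$. The multiplicities are defined backwards by
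$$\nu_{K+1}=N_{K+1}=1,\qquad N_j=R^7\nu_{j+1}^2,\qquad\nu_j=TN_j+\nu_{j+1}.$$
Thus $\nu_j$ counts the eigenvalues in levels $j,\dots,K+1$. From $R^9\nu_j\le(R^9\nu_{j+1})^2$ we get $\nu_1\le R^{9\cdot2^K}\le n$.

Add $n-\nu_1$ zero eigenvalues, and let $B$ be the diagonal matrix of the square roots. Then $\lambda_1=\lambda_*\in[1,2]$. All levels after level $j$ lie in $[0,a_j+\Delta_j]$.

*Step 2: a sequence of estimation problems.* Let $X_i$ be the set of nodes in level $i$, and put
$$\Gamma_j(f)=\sum_{i=j}^{K+1}\sum_{x\in X_i}f(x)W_{i,x}.$$
Here the matrices $W_{i,x}\sim\mathcal W_l(N_i)$ are independent of each other and of the chosen intervals. Grouping the rows of $\Omega$ shows that $\Gamma$ is $\Gamma_1$ plus an independent term from the zero eigenvalues. An estimator can generate that term itself, so we omit it.

*Problem $j$* is the following. The value of $a_{j-1}$ is fixed and known, stages $j,\dots,K$ are available, and the answers come from $\Gamma_j$. An estimator succeeds if $|\widehat\lambda-\lambda_*|<\Delta_K/2$. Let $\pi_j$ be the supremum of the success probability over all estimators and all possible values of $a_{j-1}$.

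Problem $K+1$ has no stages, so $\pi_{K+1}\le1/2$. We shall prove that

$$\pi_j\le\pi_{j+1}+\frac1{4K},\qquad j=1,\dots,K.\tag{4.6}$$

Fix $a_{j-1}$ and an estimator for Problem $j$. By conditioning on its random numbers, we may assume that it is deterministic. Its first space $\mathcal F=\mathcal F_j$ is then fixed. By Lemma 4.9, the probability that $[a_j,a_j+\Delta_j]$ is not good for $\mathcal F$ is at most

$$\frac{5DT\sqrt{\Delta_{j-1}}}{J_j\log R}\le\frac{10DT\rho}{\log R}\le\frac1{8K}.\tag{4.7}$$

From now on, fix a value of $a_j$ for which this interval is good.

*Step 3: representing the later levels on level $j$.* Let $w_x$, $x\in X_j$, be the Gauss–Legendre weights. They are positive and sum to $a_j$. Let $f_1,f_2,\dots$ be a basis of $\mathcal F$ that is orthonormal in $L^2[0,a_j]$, and define
$$\kappa_x(y)=w_x\sum_tf_t(x)f_t(y),\qquad x\in X_j.$$
Each $\kappa_x$ belongs to $\mathcal F$. The quadrature is exact for products of two members of $\mathcal F$, so $f=\sum_xf(x)\kappa_x$ for every $f\in\mathcal F$. With $E_x=\Gamma_{j+1}(\kappa_x)$, it follows that

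$$\Gamma_{j+1}(f)=\sum_{x\in X_j}f(x)E_x\qquad(f\in\mathcal F).\tag{4.8}$$

Let $y\in[0,a_j+\Delta_j]$. The sum $\sum_tf_t(y)^2$ is the maximum of $f(y)^2$ over all $f\in\mathcal F$ with $\int_0^{a_j}f^2=1$. Apply the first inequality of Lemma 4.8 on $[0,a_j+\Delta_j]$. Because the interval is good, this maximum is at most $T^2R/a_j$. The Cauchy–Schwarz inequality and the exactness of the quadrature now give
$$\sum_x|\kappa_x(y)|\le\sqrt{a_j}\,\Big(\sum_tf_t(y)^2\Big)^{1/2}\le T\sqrt R.$$
The Wishart matrices of the later levels are positive semidefinite, and their traces have total expectation $l\nu_{j+1}$. Therefore

$$\mathbb E\sum_x\|E_x\|_*\le T\sqrt R\;l\,\nu_{j+1}\le R^{5/2}\nu_{j+1}.\tag{4.9}$$

*Step 4: removing stage $j$.* We construct an estimator for Problem $j+1$ with the fixed value of $a_j$. It draws its own independent matrices $\widetilde W_x\sim\mathcal W_l(N_j)$, $x\in X_j$, and runs the old estimator. It answers stage $j$ itself, by
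$$f\mapsto\sum_xf(x)\widetilde W_x .$$
At stages $j+1,\dots,K$, it requests the spaces chosen by the old estimator. These contain $\mathcal F$, so it learns every $E_x$ at stage $j+1$. At these stages it passes to the old estimator the answers

$$f\mapsto\sum_xf(x)(\widetilde W_x-E_x)+\Gamma_{j+1}(f).\tag{4.10}$$

It returns the output of the old estimator. If $j=K$, there are no later stages and it never needs the $E_x$.

By (4.8), formula (4.10) also agrees with the answer given at stage $j$. The simulation is therefore exactly a run of the old estimator in which the level-$j$ matrices are $\widetilde W_x-E_x$.

The $E_x$ depend only on the later levels, which are independent of the $\widetilde W_x$. Condition on those levels and apply Lemma 4.10 to each $x$, noting that $N_j\ge R^7\ge2l+6$. By (4.9), the joint law of levels $j,\dots,K+1$, including $\lambda_*$, differs from its law in a genuine run by at most
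$$\frac{R^{5/2}\nu_{j+1}}{2\sqrt{N_j}}=\frac1{2R}\le\frac1{8K}$$
in total variation.

Given a good interval, the old estimator therefore succeeds with probability at most $\pi_{j+1}+1/(8K)$. Together with (4.7), this proves (4.6).

Summing (4.6) gives $\pi_1\le3/4$. The random spectrum takes finitely many values, so for one of them the success probability is at most $3/4$. The proposition follows from (4.5). ∎

We now deduce Theorem 4.2. Given a $K$-cycle method, put $p_0=1$ and
$$\mathcal F_j={\rm span}\{x^tp_i(x)p_{i'}(x):\ 1\le t\le3,\ 0\le i\le i'\le j\}.$$
Since $\Gamma(x^tp_ip_{i'})=Y_i^\top M^{t-1}Y_{i'}$, the answers at stage $j$ contain everything on which $p_{j+1}$ may depend. The last answers determine the largest Ritz value $\widehat\lambda$ on the span of $Y_0,\dots,Y_K$.

This defines a $(K,D,T)$-estimator with $D=9K^2$ and $T=2q+4\le6q$. Because $1440\cdot9\cdot6<10^5$, Proposition 4.12 applies with
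$$\rho=\frac{\log n}{10^5K^32^Kq}.$$
Every unit vector $u$ in the span satisfies $u^\top Mu\le\widehat\lambda\le\lambda_1\le2$, which proves (a).

For (b), let $\mathcal F_j$ be the span of the first $j$ queried polynomials. The same values of $D$, $T$ and $\rho$ apply. ∎

### 4.4. Proof of Theorem 4.4

Fix $k$ and condition on the factors computed earlier. Then $B_k$ is fixed and independent of the Gaussian matrix used for mode $k$. If ${\rm rank}(B_k)<l_k$, the squared error in this mode equals $\tau_{r_k}(B_k)$.

Otherwise put $\mu=\tau_{r_k}(B_k)/s_k$. The tail contains $s_k$ eigenvalues that are at least $\lambda_{l_k}$, so $\mu\ge\lambda_{l_k}$. Also, $\tau_{l_k}(B_k)/\mu\le s_k\le l_k$. By (4.4), with probability at least $1-\delta/d$,
$$4Zq^2/\mu\le32\,l_k^5q^2d^3/\delta^3\le e^{\Lambda_k}.$$
Proposition 4.11 and (2.2) then give
$$\|B_k-U_kU_k^\top B_k\|^2\le\Big[1+16\frac{r_k}{s_k}\Big(\frac{\Lambda_k}q\Big)^{\beta_K}\Big]\tau_{r_k}(B_k).$$
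A union bound over the modes and (2.3) prove the first assertion. The second follows as in Corollary 4.3(a). ∎

### 4.5. Proof of Theorem 4.5

Put $\varepsilon=\log(n/(3l))/(4q+1)$. Let $B$ be diagonal, with its first $r$ entries equal to $\sqrt{1+\varepsilon}$ and the others equal to 1. Then $\lambda_l=\lambda_{r+1}=1$, and every shift $\alpha_t$ lies in $[0,1/2]$.

Let $G_1$ be the first $r$ rows of $\Omega$, and let $G_2$ be the remaining rows. The final subspace is the range of $\binom{wG_1}{G_2}$, where
$$w^2=(1+\varepsilon)\prod_{t=1}^q\Big(1+\frac\varepsilon{1-\alpha_t}\Big)^2\le e^{(4q+1)\varepsilon}=\frac n{3l}.$$
Let $P$ be the orthogonal projector onto this subspace, and let $\Pi$ project onto the first $r$ coordinates. Then
$${\rm tr}(\Pi P)=w^2\,{\rm tr}\big[G_1(w^2G_1^\top G_1+G_2^\top G_2)^{-1}G_1^\top\big]\le\frac n{3l}\,{\rm tr}\big[G_1(G_2^\top G_2)^{-1}G_1^\top\big].$$
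The last trace has expectation $rl/(n-r-l-1)\le3rl/(2n)$. Hence $\mathbb E\,{\rm tr}(\Pi P)\le r/2$.

Since $M=I+\varepsilon\Pi$, we obtain
$$\mathbb E\sum_{i\le r}(\lambda_i-u_i^\top Mu_i)\ge\varepsilon\big(r-\mathbb E\,{\rm tr}(\Pi P)\big)\ge\varepsilon r/2.$$
This is the first assertion. For $n=6l$, the second follows from (2.2), $\tau_r(B)\le6l$ and $6(8q+2)/\log2\le90q$. ∎

## 5. Conclusions

We determined the worst-case rate of shifted subspace iteration as a function of the number of cycles. Shifts fixed in advance cannot improve the order of the power method, and neither can shifts confined to $[0,\lambda_l/2]$. With Chebyshev shifts, each further update halves the distance of the exponent from 2, and no rule does better. About $\log_2\log_2q$ updates give the Krylov rate with the storage of subspace iteration. They also bring randomized T-HOSVD and ST-HOSVD within a factor $1+O(q^{-2}\log^2q)$ of the deterministic error bound.

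The constants are not optimized, and we report no numerical experiments. The analysis assumes exact arithmetic. In floating point, long cycles require a suitable ordering of the shifts and may require intermediate orthonormalization. These modifications leave the exact subspaces unchanged, but we have not analyzed their rounding errors.
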